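\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{\bf Frozen Spins in the Critical 2D Wolff Dynamics and Application to the False Condensation of Eigen Microstate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui and Gong proved that, for the stationary Wolff dynamics on a cycle of $N$ spins at fixed positive temperature, the largest eigenvalue of the trace-one sample covariance matrix of $M$ successive configurations vanishes when $N\to\infty$ and $N=o(\sqrt M)$. We study how far this condition can be relaxed, always for stationary dynamics in zero field. First, we bound the eigenvalue from both sides for every Ising ferromagnet. On the cycle, even with temperature depending on $N$, it vanishes if and only if $\chi/N\to0$ and $M\chi/N\to\infty$, where $\chi$ is the susceptibility. The ratio $M\chi/N$ counts sweeps, that is, the mean number of flips per spin. Second, we show that this criterion fails for the critical Ising model on the $L\times L$ torus. For every $a<1/9$, all but a vanishing fraction of the spins are never flipped during $(\log L)^a$ sweeps. The largest eigenvalue of such a run tends to $1$, although its equilibrium value is of order $L^{-1/4}$. The proof constructs a weighted energy around each site which changes slowly and controls whether a cluster can reach that site.
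\end{abstract}

\section{Introduction}
The cluster algorithms of Swendsen and Wang \cite{SW} and of Wolff \cite{Wolff} are the standard tools for simulating the Ising model near criticality. One Wolff step flips a cluster whose mean size is the susceptibility $\chi$. On $N$ sites, time is therefore measured in \emph{sweeps} of $N/\chi$ steps, during which an average spin is flipped once. In the eigen microstate method \cite{Hu,Sun}, one forms the sample covariance matrix $\KK$ of $M$ configurations, normalized to have trace one. A nonvanishing largest eigenvalue $\lambda_1(\KK)$, called a condensation, is read as the sign of an ordered phase. Cui and Gong \cite{CG} established a log-Sobolev inequality for the Wolff dynamics on the cycle. They deduced that, at fixed positive temperature and from equilibrium, $\lambda_1(\KK)\to0$ when $N\to\infty$ and $N=o(\sqrt M)$. A run that is too short shows a \emph{false} condensation, because its samples resemble each other. It is natural to ask how many sweeps are needed to remove it.

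In this paper, we show that the answer for the critical planar model differs from the answer in one dimension. Throughout, there is no external field and the dynamics starts from the Gibbs measure. First, for every ferromagnet, we prove that $\lambda_1(\KK)$ cannot vanish unless the number of sweeps diverges. We also prove that it does vanish if $\chi/N\to0$ and $M$ is much larger than the mean number of Fortuin--Kasteleyn clusters. On the cycle these two conditions match, so any diverging number of sweeps suffices when $\chi/N\to0$. At fixed temperature, this replaces $N=o(\sqrt M)$ by the necessary and sufficient condition $N=o(M)$.

Second, and this is our main result (Theorem~\ref{thm:frozen}), we consider the critical model on the $L\times L$ torus, where a sweep has order $L^{1/4}$ steps. For every $0\le a<1/9$ and $M\le L^{1/4}(\log L)^a$, we prove that
\[
\PP(\text{a given spin is flipped at least once in }M\text{ steps})\le\frac{C_a}{\log\log L}.
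\]
At the end of this range, each spin is flipped a diverging number of times on average, yet almost no spin is flipped at all. The clusters keep returning to a vanishing fraction of the torus. As a consequence $\lambda_1(\KK)\to1$, which is the value found in \cite{CG} at zero temperature, while the true covariance matrix has largest eigenvalue of order $L^{-1/4}$.

The mechanism is as follows. Count the open edges in the annulus of radius $2^j$ around a site, in units in which the variance is about $j$. Conditioning the site to belong to a long cluster raises the mean by at least $1/2-o(1)$. One annulus gives little evidence of this conditioning, but $\sum1/j$ diverges. A weighted sum over $m\le j\le n$, with $n$ of order $\log L$, therefore detects it. As long as this sum has a typical value, the rate at which clusters reach the site is reduced by a factor of about $(m/n)^{1/8}$. On the other hand, the sum hardly moves during $m$ sweeps. The choice $m=n^{1/9}$ balances the two effects.

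The closest earlier work is the bound of Li and Sokal \cite{LS}, who showed that the Swendsen--Wang autocorrelation time is at least a multiple of the specific heat. We borrow their idea of comparing the energy with the number of open edges. Simulations \cite{DQB} are compatible with a logarithmic autocorrelation time for the planar Wolff dynamics, and overlaps of successive clusters are studied numerically in \cite{PDS}. A slow energy does not by itself stop spins from flipping. Slow behavior of the Wolff dynamics has also been noted for atypical initial states \cite{NB} and diluted lattices \cite{KBF}, whereas our chain is stationary and translation invariant. Garban and Kupiainen \cite{GK} used the planar energy field to prove that near-critical limits are singular with respect to the critical one, and our statistic is in a similar spirit. To our knowledge, the freezing described above has not been proved before.

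Section~\ref{sec:pre} fixes notation and states the equilibrium results that we quote. Section~\ref{sec:frozen} constructs the slow observable and proves the freezing theorem. Section~\ref{sec:app} contains the bounds on $\lambda_1(\KK)$ and discusses what they leave open.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Consider a graph with $N$ vertices and couplings $J_e\in[0,\infty)$. For $e=xy$ write $\sigma_e=\sigma_x\sigma_y$, and let $\mu(\sigma)\propto\exp(\sum_eJ_e\sigma_e)$ on $\{-1,+1\}^N$. Given $\sigma\sim\mu$, open each edge with $\sigma_e=1$ independently with probability $1-e^{-2J_e}$, and close all other edges. Let $\omega_e$ be the indicator that $e$ is open. We write $\bP,\bE$ for this Edwards--Sokal coupling, and $\cC_x$ for the open cluster of $x$. Given $\omega$, the clusters carry independent uniform signs \cite{Grimmett}. Hence, if $\sigma^{\cC}$ denotes $\sigma$ flipped on $\cC$,
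\begin{equation}\label{eq:flip}
(\sigma,\omega)\mapsto(\sigma^{\cC_x},\omega)\quad\text{preserves }\bP\text{ for every }x.
\end{equation}
The susceptibility and the mean number of clusters are
\[
\chi=\frac1N\sum_{x,y}\mu(\sigma_x\sigma_y)=\frac1N\sum_x\bE|\cC_x|,\qquad \cN=\sum_x\bE\frac1{|\cC_x|}\le N.
\]
The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

\subsection{The Wolff dynamics and the sample covariance matrix}
Let $Y_1\sim\mu$. Given $Y_k$, draw $\omega_k$ as above and an independent uniform vertex $x_k$. Flip the cluster of $x_k$ in $\omega_k$ to obtain $Y_{k+1}$. We write $\PP,\EE$ for the law of this stationary chain. Its kernel $P$ is irreducible and reversible, with Dirichlet form
\begin{equation}\label{eq:dir}
\cE(f)=\frac1{2N}\sum_x\bE\big(f(\sigma)-f(\sigma^{\cC_x})\big)^2
=\frac1{2N}\bE\sum_{\cC}|\cC|\big(f(\sigma)-f(\sigma^{\cC})\big)^2,
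\end{equation}
where the last sum is over the clusters of $\omega$. As in \cite{CG}, put
\[
\KK=\frac1{MN}\sum_{k=1}^MY_kY_k^{T},\qquad\hat\KK=\EE\KK.
\]
Both matrices are positive semidefinite with trace one. On a vertex-transitive graph with invariant couplings, $\lambda_1(\hat\KK)=\chi/N$.

\subsection{Equilibrium estimates for the critical planar model}
Let $\phi$ be the law of $\omega$ on $\mathbb Z^2$ at the critical coupling $J_c=\frac12\log(1+\sqrt2)$, and let $p=1-e^{-2J_c}=2-\sqrt2$. Write $\Lambda_r=[-r,r]^2\cap\mathbb Z^2$. The edges with both endpoints in $\Lambda_r$ generate the $\sigma$-field $\cF_r$, and the other edges generate $\cT_r$. We write $\phi^\xi_{\Lambda_r}$ for the measure with boundary condition $\xi$, where $0$ is free and $1$ is wired. We use the FKG inequality, the domain Markov property and the comparison of boundary conditions as in \cite{Grimmett}. A \emph{circuit} is always a simple cycle surrounding the origin.

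Edges are identified with their midpoints. Define
\[
\eta_e=\frac{2\pi}{p}\Big(\omega_e-\frac12\Big),\qquad\varepsilon_e=\pi\Big(\sigma_e-\frac1{\sqrt2}\Big).
\]
Given $\sigma$, the variables $\eta_e$ are independent with means $\varepsilon_e$. Moreover, $\eta_e^2$ is a constant. We quote three groups of results.

\medskip\noindent\textbf{(E1) Mixing and crossings} (\cite{DHN}; \cite[Theorems 3--5]{DST}). For $A\in\cF_r$, $B\in\cT_{2r}$ and every $\xi$,
\begin{equation}\label{eq:mix}
\phi^\xi_{\Lambda_{2r}}(A)\asymp\phi(A),\qquad\phi(A\cap B)\asymp\phi(A)\phi(B).
\end{equation}
For $r\ge2$, the annulus $\Lambda_{2r}\setminus\Lambda_r$ contains an open circuit with probability at least $c$. The annulus $\Lambda_{tr}\setminus\Lambda_r$ contains none with probability at most $Ct^{-c}$. For $0\le r<R$,
\[
\alpha(r,R):=\phi(\Lambda_r\lr\partial\Lambda_R)\asymp\Big(\frac{r+1}{R}\Big)^{1/8}.
\]
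A standard consequence is that $\chi\asymp L^{7/4}$ on the critical torus $(\mathbb Z/L\mathbb Z)^2$.

\medskip\noindent\textbf{(E2) Energy correlations.} We have $\phi(\eta_e)=0$ and, by \cite{Hecht,Hongler},
\begin{equation}\label{eq:two}
\phi(\eta_e\eta_{e'})=(1+o(1))\,|e-e'|^{-2}\qquad\text{as }|e-e'|\to\infty.
\end{equation}
By \cite{HS}, $\phi^0_{\Lambda_r}(\eta_e)\ge-C/r$ for $|e|\le r/2$. Finally, for distinct edges, $\phi(\eta_{e_1}\cdots\eta_{e_k})$ is the Pfaffian of a matrix of $2\times2$ blocks. The diagonal blocks vanish, and the $(i,j)$ block is $O(1/d_{ij})$, where $d_{ij}=1+|e_i-e_j|$. This is \cite[Theorem 2 and Corollary 7]{BdT}, after centering.

For $k=4$, each term of the Pfaffian corresponds to two double edges or to a four-cycle, and $2(d_{12}d_{23}d_{34}d_{41})^{-1}\le(d_{12}d_{34})^{-2}+(d_{23}d_{41})^{-2}$. Thus
\begin{equation}\label{eq:four}
|\phi(\eta_{e_1}\eta_{e_2}\eta_{e_3}\eta_{e_4})|\le C\big[(d_{12}d_{34})^{-2}+(d_{13}d_{24})^{-2}+(d_{14}d_{23})^{-2}\big].
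\end{equation}
By \eqref{eq:two} and the constancy of $\eta_e^2$, this also holds when some edges coincide.

\medskip\noindent\textbf{(E3) Spin--energy correlations} \cite[Theorems 1.3 and 1.4, Section 6]{CHI}. Let $\mathcal D_r$ be simply connected lattice domains such that $r^{-1}\mathcal D_r$ converges, in the Carath\'eodory sense, to a bounded domain $\mathcal D\ni0$. Let $\psi$ map $\mathcal D$ conformally onto the unit disc, with $\psi(0)=0$. Under plus boundary conditions,
\[
r\,\frac{\mu^+_{\mathcal D_r}(\sigma_0\varepsilon_e)}{\mu^+_{\mathcal D_r}(\sigma_0)}=|\psi'(z)|\,\Phi(\psi(z))+o(1),\qquad z=e/r,
\]
uniformly on compact subsets of $\mathcal D\setminus\{0\}$. Here $\Phi$ is a fixed function on the punctured disc. The fusion rule for an energy and a spin states that $|w|\Phi(w)\to1/2$ as $w\to0$.

\section{The critical Wolff dynamics and frozen spins}\label{sec:frozen}
\subsection{The energy around a long cluster}
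This subsection concerns equilibrium only. Let $A=4\pi\log2$, and set
\[
\cA_j=\{e:2^j\le|e|<2^{j+1}\},\qquad W_j=\frac1A\sum_{e\in\cA_j}\frac{\eta_e}{|e|}.
\]
There are two edges per unit area, so $\sum_{e\in\cA_j}|e|^{-2}\to A$. The variable $W_j$ is increasing in $\omega$. It is measurable with respect to both $\cF_{2^{j+2}}$ and $\cT_{2^{j-1}}$.

\begin{lemma}\label{lem:free}
We have $\phi(W_j^2)\le(1+o(1))j$, $\phi(W_j^4)\le Cj^2$, and $|\phi(W_iW_j)|\le C2^{-|i-j|}$ for $i\ne j$.
\end{lemma}
\begin{proof}
By \eqref{eq:two}, $\sum_{|e'-e|\le2^{j+2}}|\phi(\eta_e\eta_{e'})|=(1+o(1))Aj$. Together with $2/(|e||e'|)\le|e|^{-2}+|e'|^{-2}$, this gives the first bound. The second follows in the same way from \eqref{eq:four}.

For $j\ge i+2$, the covariance is a sum of $O(4^{i+j})$ terms of size $O(2^{-i-j}4^{-j})$. For $j=i+1$ and dyadic $h\le2^{i+3}$, at most $C2^ih^3$ pairs satisfy $h\le1+|e-e'|<2h$. Each contributes $O(4^{-i}h^{-2})$, and the total is $O(1)$.
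\end{proof}

We next condition on a long connection. Write
\[
\nu=\nu_R=\phi(\,\cdot\mid0\lr\partial\Lambda_R).
\]
Whenever a scale $j$ appears, we assume $j\ge5$ and $R\ge4^j$. All constants and all $o(1)$ terms are uniform in such $R$. Part (ii) below adapts Kesten's circuit argument for the incipient infinite cluster \cite{Kesten}.

\begin{lemma}\label{lem:dec}
\begin{enumerate}
\item[(i)] If $g\ge0$ depends only on the edges with $2^{j-1}\le|e|\le2^{j+2}$, then $\nu(g)\le C\phi(g)$.
\item[(ii)] If $2\le r\le s\le R/4$ and $g$ is bounded and $\cT_s$-measurable, then
\[
\|\nu(g\mid\cF_r)-\nu(g)\|_{L^\infty(\nu)}\le C(r/s)^c\|g\|_{L^\infty(\nu)}.
\]
\item[(iii)] We have $\nu(W_j^4)\le Cj^2$ and $|\mathrm{Cov}_\nu(W_i,W_j)|\le C2^{-c|i-j|}\sqrt{ij}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $r=2^j$. The conditioning event implies both $0\lr\partial\Lambda_{r/8}$ and $\Lambda_{16r}\lr\partial\Lambda_R$. Applying \eqref{eq:mix} twice gives
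\[
\nu(g)\le C\phi(g)\,\frac{\alpha(0,r/8)\,\alpha(16r,R)}{\alpha(0,R)}\le C\phi(g).
\]

(ii) Let $h_r=\nu(g\mid\cF_r)$. Let $\osc h_r$ be its maximum minus its minimum over configurations of positive $\nu$-probability. It suffices to prove that
\begin{equation}\label{eq:osc}
\osc h_r\le(1-c)\osc h_{4r}\qquad\text{whenever }4r\le s.
\end{equation}
Let $O$ be the event that $\Lambda_{4r}\setminus\Lambda_{2r}$ contains an open circuit. On $O$, let $Z$ record the outermost such circuit and the states of the edges of $\Lambda_{4r}$ outside it. Fix a value $z$ of $Z$, with circuit $\gamma$. Then $\{Z=z\}\in\cT_{2r}$.

Under $\phi(\cdot\mid Z=z)$, the edges inside $\gamma$ have the wired law $\phi^1_\gamma$ and are independent of the remaining edges. The event $0\lr\partial\Lambda_R$ splits into the inner event $0\lr\gamma$ and the outer event $\gamma\lr\partial\Lambda_R$. So the independence persists under $\nu$, and on $O$ the function $h_{4r}$ depends only on $Z$.

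For a configuration $\zeta$ on $\Lambda_r$ with $\nu(\zeta)>0$, the same factorization gives
\[
\nu(Z=z\mid\zeta)=\frac{\phi(Z=z\mid\zeta)\;\phi^1_\gamma(0\lr\gamma\mid\zeta)\;\phi(\gamma\lr\partial\Lambda_R\mid Z=z)}{\phi(0\lr\partial\Lambda_R\mid\zeta)}.
\]
Put $u=\phi(0\lr\partial\Lambda_{4r}\mid\zeta)$. By \eqref{eq:mix}, the first factor in the numerator is at least $c\phi(Z=z)$, and the denominator is at most $Cu\,\alpha(8r,R)$. By comparison of boundary conditions, the second factor is at least $u$. Hence
\[
\nu(Z=z\mid\zeta)\ge\rho(z):=c\,\frac{\phi(Z=z,\ \gamma\lr\partial\Lambda_R)}{\alpha(8r,R)},
\]
and $\rho$ does not depend on $\zeta$. By FKG and (E1),
\[
\sum_z\rho(z)\ge c\,\frac{\phi(O,\ \Lambda_{2r}\lr\partial\Lambda_R)}{\alpha(8r,R)}\ge c.
\]
Thus the laws of $h_{4r}$ under the measures $\nu(\cdot\mid\zeta)$ have a common part of mass at least $c$. Since $h_r(\zeta)=\nu(h_{4r}\mid\zeta)$, this proves \eqref{eq:osc}.

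(iii) The moment bound follows from (i) and Lemma~\ref{lem:free}. On $\cT_s$-measurable functions, the map $g\mapsto\nu(g\mid\cF_r)-\nu(g)$ has norm at most $2$ in $L^1(\nu)$. By (ii) and interpolation, its norm in $L^2(\nu)$ is at most $C(r/s)^{c}$. For $j\ge i+3$, take $r=2^{i+2}$ and $s=2^{j-1}$. For $|i-j|\le2$, use the Cauchy--Schwarz inequality.
\end{proof}

The conditioning shifts the mean of $W_j$ but does not increase the variances to leading order.

\begin{lemma}\label{lem:shift}
As $j\to\infty$, we have $\nu(W_j)\ge\frac12-o(1)$. Moreover, as $m\to\infty$,
\[
\mathrm{Var}_\nu\Big(\sum_{j=m}^nu_jW_j\Big)\le(1+o(1))\sum_{j=m}^nj\,u_j^2,
\]
uniformly in $n\ge m$, $R\ge4^n$ and the real numbers $u_j$.
\end{lemma}
\begin{proof}
\textbf{Step 1: Inside a circuit.} Fix $\delta\in(0,1/4)$ and put $r=2^j$. We claim that for every sufficiently large integer $t$, and then all sufficiently large $j$,
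\begin{equation}\label{eq:circuit}
\Big|\,|e|\,\phi^1_\gamma(\eta_e\mid0\lr\gamma)-\frac12\Big|\le\delta
\end{equation}
for every $e\in\cA_j$ and every circuit $\gamma\subset\Lambda_{t^2r}\setminus\Lambda_{tr}$.

Let $\mathcal D_r$ be the component of the origin among the vertices strictly inside $\gamma$. It is simply connected. Since $\bE(\sigma_0\mid\omega)=1_{\{0\lr\gamma\}}$ and $\bE(\eta_e\mid\sigma)=\varepsilon_e$ under plus boundary conditions,
\[
\phi^1_\gamma(\eta_e\mid0\lr\gamma)=\mu^+_{\mathcal D_r}(\sigma_0\varepsilon_e)\big/\mu^+_{\mathcal D_r}(\sigma_0).
\]
For fixed $t$, any sequence of the domains $r^{-1}\mathcal D_r$ has a Carath\'eodory convergent subsequence, whose limit contains the disc of radius $t$. For $1\le|z|\le2$, the Schwarz lemma gives $|\psi(z)|\le2/t$, and the Koebe distortion theorem gives $|z\psi'(z)/\psi(z)|=1+O(1/t)$. Therefore $|z||\psi'(z)|\Phi(\psi(z))$ is within $\delta/2$ of $1/2$ once $t$ is large, whatever the limit domain. By (E3), no sequence with $j\to\infty$ can violate \eqref{eq:circuit}.

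\textbf{Step 2: The mean.} Let $O\in\cT_{tr}$ be the event that $\Lambda_{t^2r}\setminus\Lambda_{tr}$ contains an open circuit. By FKG, $\nu(O^c)\le\phi(O^c)\le Ct^{-c}$. Conditioning on the outermost circuit and summing \eqref{eq:circuit} gives $|\nu(W_j\mid O)-\frac12|\le2\delta$ for large $j$.

Given $\cT_{tr}$, the measure $\nu$ is a random-cluster measure on $\Lambda_{tr}$ conditioned on an increasing event. It therefore dominates $\phi^0_{\Lambda_{tr}}$, and (E2) gives $\nu(W_j\mid O^c)\ge-C$. Also, $\nu(W_j1_{O^c})\le Ct^{-c}\sqrt j$ by Cauchy--Schwarz and Lemma~\ref{lem:dec}(iii). Altogether,
\[
\tfrac12-2\delta-Ct^{-c}\le\nu(W_j)\le1+Ct^{-c}\sqrt j.
\]
Letting $j\to\infty$, then $t\to\infty$, then $\delta\to0$, we obtain $\nu(W_j)\ge\frac12-o(1)$ and $\nu(W_j)=o(\sqrt j)$.

\textbf{Step 3: The covariances.} Since $\nu$ dominates $\phi$, there is a coupling $\omega\le\omega'$ with $\omega\sim\phi$ and $\omega'\sim\nu$. The difference $\Delta_j=W_j(\omega')-W_j(\omega)$ is nonnegative, so $\|\Delta_j\|_1=\nu(W_j)=o(\sqrt j)$. Also $\|\Delta_j\|_4\le C\sqrt j$. Hence
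\[
\|\Delta_j\|_2\le\|\Delta_j\|_1^{1/3}\|\Delta_j\|_4^{2/3}=o(\sqrt j).
\]
Put $c_{ij}=\mathrm{Cov}_\nu(W_i,W_j)/\sqrt{ij}$. By Lemma~\ref{lem:free}, $c_{jj}\le1+o(1)$ and $c_{ij}=o(1)$ for $i\ne j$, uniformly in $i,j\ge m$. By Lemma~\ref{lem:dec}(iii), $|c_{ij}|\le C2^{-c|i-j|}$. So every absolute row sum of the symmetric matrix $(c_{ij})$ is at most $1+o(1)$, and so is its largest eigenvalue.
\end{proof}

We now combine the annuli. For large $n$, put
\[
m=\lceil n^{1/9}\rceil,\qquad\ell=\lceil\log n\rceil^3,\qquad\ell'=\lceil\log n\rceil^2.
\]
Let $j_b=m+b(\ell+\ell')$ and $I_b=\{j_b,\dots,j_b+\ell-1\}$, for those $b\ge0$ with $I_b\subset[m,n]$. These are blocks of $\ell$ scales separated by gaps of $\ell'$ scales. Define
\begin{equation}\label{eq:F}
U_b=\sum_{j\in I_b}\frac{W_j}{2j},\qquad F=\sum_bU_b=\sum_ew_e\eta_e.
\end{equation}
Thus $w_e=1/(2Aj|e|)$ if $e\in\cA_j$ for some $j$ in a block, and $w_e=0$ otherwise.

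\begin{theorem}\label{thm:stat}
We have $\sum_ew_e^2\le C/m$ and $\phi(F^2)\le C\log n$. For each fixed $\delta>0$, as $n\to\infty$,
\[
\sup_{R\ge4^n}\nu_R(F\le\delta\log n)\le n^{-1/9+\delta+o(1)}.
\]
\end{theorem}
\begin{proof}
The first bound follows from $\sum_{j\ge m}j^{-2}\le C/m$, and the second from Lemma~\ref{lem:free}. For the third, set
\[
s_b=\sum_{j\in I_b}\frac1{4j}\asymp\frac{\ell}{j_b},\qquad S=\sum_bs_b=\frac{1+o(1)}4\log\frac nm=\Big(\frac29+o(1)\Big)\log n.
\]
Let $V_b=U_b-\nu(U_b)$. Lemmas~\ref{lem:dec}(iii) and~\ref{lem:shift} give, uniformly in $b$,
\[
\nu(U_b)\ge(1-o(1))s_b,\qquad\nu(V_b^2)\le(1+o(1))s_b,\qquad\|V_b\|_{L^4(\nu)}\le C\ell/\sqrt{j_b}.
\]
The last bound implies $\nu(|V_b|^3)\le C\ell^2m^{-1/2}s_b=o(s_b)$, and also
\begin{equation}\label{eq:trunc}
\nu\big(\max_b|V_b|>1\big)\le C\sum_b\frac{\ell^4}{j_b^2}\le\frac{C\ell^4}{m}=n^{-1/9+o(1)}.
\end{equation}

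Let $\tau(v)=\max\{-1,\min\{v,1\}\}$. For all real $v$ we have $e^{-\tau(v)}\le1-v+v^2/2+C|v|^3$. Hence $\nu(e^{-\tau(V_b)})\le1+(\frac12+o(1))s_b$. The earlier blocks are measurable with respect to $\cF_r$ for $r=2^{j_b-\ell'+1}$, while $V_b$ is $\cT_s$-measurable for $s=2^{j_b-1}$. By Lemma~\ref{lem:dec}(ii), conditioning on the earlier blocks changes $\nu(e^{-\tau(V_b)})$ by at most $C2^{-c\ell'}=o(1/n)=o(s_b)$. Successive conditioning therefore gives
\[
\nu\big(e^{-\sum_b\tau(V_b)}\big)\le e^{S/2+o(S)}.
\]
If $F\le\delta\log n$ and $\max_b|V_b|\le1$, then $\sum_b\tau(V_b)\le\delta\log n-(1-o(1))S$. By Markov's inequality, this has probability at most $n^\delta e^{-S/2+o(S)}=n^{-1/9+\delta+o(1)}$. Adding \eqref{eq:trunc} completes the proof.
\end{proof}

\subsection{Freezing under the Wolff dynamics}
We now work on the torus $(\mathbb Z/L\mathbb Z)^2$ with all couplings equal to $J_c$, so that $N=L^2$. For real weights $w_e$, let $f(\sigma)=\sum_ew_e\varepsilon_e$. Let $E_x$ be the set of edges with at least one endpoint in $\cC_x$, and put
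\[
D_x(\sigma,\omega)=\sum_{e\in E_x}w_e(\eta_e-\varepsilon_e),\qquad Q_x=\sum_{e\in E_x}w_e^2.
\]
The next lemma shows that $f$ moves slowly. Its last step is the forward and backward martingale decomposition of Lyons and Zheng \cite{LZ}, used in discrete time in \cite{NPSS}.

\begin{lemma}\label{lem:slow}
For every $q>0$, we have $\bP(D_x>1,\ Q_x\le q)\le e^{-c/q}$. For every $M\ge1$,
\[
\EE\max_{k\le M}\big(f(Y_k)-f(Y_1)\big)^2\le C\,\frac{M\chi}{N}\sum_ew_e^2.
\]
\end{lemma}
\begin{proof}
Condition on $\sigma$ and explore $\cC_x$ as follows. At each step, reveal the first unrevealed edge, in a fixed order, that touches the part of $\cC_x$ found so far. The exploration reveals exactly $E_x$. The partial sums of $D_x$ form a martingale, and the increment at $e$ lies in an interval of length $2\pi|w_e|/p$. Hence $\bE D_x^2\le C\bE Q_x$. By Hoeffding's lemma, $\bE e^{uD_x-Cu^2Q_x}\le1$ for every $u$. The choice $u=1/(2Cq)$ gives the first claim.

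Flipping $\cC_x$ leaves $\omega$ unchanged, and changes $\varepsilon_e$ only for $e\in E_x$. Therefore
\[
f(\sigma)-f(\sigma^{\cC_x})=D_x(\sigma^{\cC_x},\omega)-D_x(\sigma,\omega).
\]
By \eqref{eq:flip}, the two terms on the right have the same law. By translation invariance, $\sum_x\bP(e\in E_x)\le2\chi$. So \eqref{eq:dir} gives
\begin{equation}\label{eq:slow}
\cE(f)\le\frac CN\sum_x\bE Q_x\le C\,\frac\chi N\sum_ew_e^2.
\end{equation}

Finally, define
\[
\mathcal M_k=\sum_{i=1}^{k-1}\big(f(Y_{i+1})-Pf(Y_i)\big),\qquad\mathcal M^*_k=\sum_{i=k}^{M-1}\big(f(Y_i)-Pf(Y_{i+1})\big).
\]
The first is a martingale. By reversibility, the second is a martingale in reversed time. Their increments have second moment at most $2\cE(f)$, and so does $g=Pf-f$. Direct cancellation shows that
\[
2\big(f(Y_k)-f(Y_1)\big)=\mathcal M_k+\mathcal M_k^*-\mathcal M_1^*-g(Y_k)+g(Y_1).
\]
Use Doob's inequality for the martingales, and $\max_kg(Y_k)^2\le\sum_kg(Y_k)^2$ for the rest. This bounds the expectation in the second claim by $CM\cE(f)$, and \eqref{eq:slow} finishes the proof.
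\end{proof}

\begin{theorem}[Frozen spins]\label{thm:frozen}
Let $0\le a<1/9$. There is a constant $C_a$ such that, for the stationary Wolff dynamics of the critical Ising model on $(\mathbb Z/L\mathbb Z)^2$ with $L\ge3$, every vertex $v$, and every $M\le L^{1/4}(\log L)^a$,
\[
\PP\big(Y_k(v)\ne Y_1(v)\text{ for some }k\le M\big)\le\frac{C_a}{\log\log L}.
\]
\end{theorem}
\begin{proof}
We may take $v=0$ and $L$ large. Put $n=\lfloor\frac14\log_2L\rfloor$ and $\delta=(1/9-a)/5$. Use the weights in \eqref{eq:F}. They are supported in $\Lambda_{2^{n+2}}$, which we regard as a subset of the torus. Then $f=\bE(F\mid\sigma)$. The origin is flipped at step $k$ exactly when $0\lr x_k$ in $\omega_k$. By stationarity, the probability in the theorem is at most
\begin{equation}\label{eq:split}
\PP\Big(\max_{k\le M}f(Y_k)>\delta\log n\Big)+\frac M{L^2}\sum_x\bP(0\lr x,\ f\le\delta\log n).
\end{equation}

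\textbf{Step 1: The observable stays small.} By Jensen's inequality, \eqref{eq:mix} and Theorem~\ref{thm:stat},
\[
\mu(f^2)\le\bE F^2\le C\phi(F^2)\le C\log n.
\]
Moreover, $(M\chi/N)\sum_ew_e^2\le Cn^a/m\le C$. Lemma~\ref{lem:slow} gives $\EE\max_{k\le M}f(Y_k)^2\le C\log n$. So the first term in \eqref{eq:split} is at most $C/(\delta^2\log n)$.

\textbf{Step 2: From the torus to the plane.} Let $x$ be at $\ell^\infty$ distance $d\ge10\sqrt L$ from $0$, and put $R=\lfloor d/10\rfloor\ge4^n$. The boxes $\Lambda_{2R}$ and $x+\Lambda_{2R}$ are disjoint. If $0\lr x$, then both $0$ and $x$ are connected to distance $R$. By the domain Markov property and (E1), every $B\in\cF_R$ satisfies
\begin{equation}\label{eq:transfer}
\bP(0\lr x,\ B)\le C\,\alpha(0,R)^2\,\nu_R(B)\le Cd^{-1/4}\nu_R(B).
\end{equation}

\textbf{Step 3: From spins to edges.} For such $x$, we cover the event $\{0\lr x,\ f\le\delta\log n\}$ by
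\begin{align*}
B_1&=\{D_0>1,\ Q_0\le n^{-2}\},\\
B_2&=\{0\lr x,\ Q_0>n^{-2}\},\\
B_3&=\{0\lr x,\ f\le\delta\log n,\ D_0\le1\}.
\end{align*}
By Lemma~\ref{lem:slow}, $\bP(B_1)\le e^{-cn^2}\le L^{-1}$.

For $e\in\cA_j$, let $H_e$ be the event that an endpoint of $e$ is connected to a vertex at Euclidean distance at least $2^{j-2}$ from $e$. If $e\in E_0$, then $H_e$ occurs. Hence $Q_0\le\sum_ew_e^21_{H_e}$, and the right side is $\cF_R$-measurable. By Lemma~\ref{lem:dec}(i) and (E1), $\nu_R(H_e)\le C2^{-j/8}$. Markov's inequality and \eqref{eq:transfer} give
\[
\bP(B_2)\le Cd^{-1/4}n^22^{-m/8}.
\]

The event $B_3$ is determined by $\sigma$ and the exploration of $\cC_0$. Given these, the unrevealed edges are independent and retain their laws given $\sigma$. Thus
\[
F-f-D_0=\sum_{e\notin E_0}w_e(\eta_e-\varepsilon_e)
\]
has conditional mean zero and conditional variance at most $C/m\le1/2$. It is therefore at most $1$ with conditional probability at least $1/2$. By \eqref{eq:transfer} and Theorem~\ref{thm:stat}, for large $L$,
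\[
\bP(B_3)\le2\,\bP(0\lr x,\ F\le\delta\log n+2)\le Cd^{-1/4}n^{-1/9+3\delta}.
\]

\textbf{Step 4: Summation.} There are at most $CL$ vertices with $d<10\sqrt L$. Over the remaining vertices, $\sum_xd^{-1/4}\le CL^{7/4}$. Hence, for large $L$, the second term in \eqref{eq:split} is at most
\[
\frac{CL^{1/4}n^a}{L^2}\Big(L+L^{7/4}n^{-1/9+3\delta}\Big)\le Cn^{-\delta}.
\]
Since $\log n\asymp\log\log L$, the theorem follows.
\end{proof}

\begin{remark}
The expected number of flips of $v$ is exactly $(M-1)\chi/N$. For $a>0$ and the largest admissible $M$, this is of order $(\log L)^a$ and diverges. The flips are thus concentrated on a vanishing fraction of the sites, which depends on the realization.
\end{remark}

\section{Application to the condensation of eigen microstate}\label{sec:app}
\subsection{Spectral estimates for general ferromagnets}
The bound in \cite[Section 4.4]{CG} applies a Poincar\'e inequality to each entry of $\KK$. We instead estimate the relevant observables directly by a cluster flip, in the variational manner of Kipnis and Varadhan \cite{KV}. No spectral gap is needed.

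\begin{theorem}\label{thm:general}
For the stationary Wolff dynamics on any finite graph with couplings $J_e\in[0,\infty)$, and every $M\ge1$,
\[
\max\Big\{\frac\chi N,\ \frac1{1+6M\chi/N}\Big\}\le\EE\lambda_1(\KK)\le\big(\EE\operatorname{Tr}\KK^2\big)^{1/2}\le\sqrt{\frac\chi N}+\sqrt{\frac\cN M}.
\]
\end{theorem}
\begin{proof}
\textbf{Step 1: The lower bounds.} Testing $\KK$ on the constant unit vector gives $\EE\lambda_1(\KK)\ge\chi/N$. Testing it on $Y_1/\sqrt N$ gives
\begin{equation}\label{eq:overlap}
\lambda_1(\KK)\ge\frac1M\sum_{k=1}^Mq_k^2,\qquad q_k=\frac{Y_1\cdot Y_k}N.
\end{equation}
Each step flips $\chi$ spins on average, so $\EE q_k\ge1-2(k-1)\chi/N$. With $T=M\chi/N$, Jensen's inequality and comparison with an integral yield
\[
\EE\lambda_1(\KK)\ge\int_0^1(1-2Tu)_+^2\,du.
\]
For $T\ge1/2$ the integral equals $1/(6T)$. For $T\le1/2$ it is at least $(1-T)^2$, and $(1-T)^2(1+6T)=1+T(1-2T)(4-3T)\ge1$.

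\textbf{Step 2: The upper bound.} The middle inequality follows from $\lambda_1(\KK)^2\le\operatorname{Tr}\KK^2$. For the last one, write $\sigma_x\sigma_y=G_{xy}+g_{xy}$, where
\[
G_{xy}(\sigma)=\bP(x\lr y\mid\sigma),\qquad g_{xy}(\sigma)=\sigma_x\sigma_y\,\bP(x\not\lr y\mid\sigma).
\]
This splits $\KK$ into a sum of two matrices. Since $0\le G_{xy}\le1$, the expected squared Frobenius norm of the first is at most $N^{-2}\sum_{x,y}\mu(G_{xy})=\chi/N$.

For any function $h$, we obtain from \eqref{eq:flip} that
\[
\mu(g_{xy}h)=\tfrac12\,\bE\big[\sigma_x\sigma_y1_{\{x\not\lr y\}}\big(h(\sigma)-h(\sigma^{\cC_x})\big)\big].
\]
Apply Cauchy--Schwarz with the weight $|\cC_x|$, and note that $\cC_x$ is one of the clusters in the last sum of \eqref{eq:dir}. This gives
\[
\mu(g_{xy}h)^2\le\frac N2\,\bE\big[|\cC_x|^{-1}\big]\,\cE(h).
\]
In particular, $\mu(g_{xy})=0$, so we may choose $h$ with $(I-P)h=g_{xy}$. Then $\cE(h)=\mu(g_{xy}h)$, and hence $\mu(g_{xy}h)\le\frac N2\bE[|\cC_x|^{-1}]$. For $-1\le\lambda<1$,
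\[
\sum_{k,l=1}^M\lambda^{|k-l|}=M\frac{1+\lambda}{1-\lambda}-\frac{2\lambda(1-\lambda^M)}{(1-\lambda)^2}\le\frac{2M}{1-\lambda}.
\]
Expanding $g_{xy}$ in eigenfunctions of $P$, we conclude that
\[
\EE\Big(\frac1M\sum_{k=1}^Mg_{xy}(Y_k)\Big)^2\le\frac2M\,\mu(g_{xy}h)\le\frac NM\,\bE\big[|\cC_x|^{-1}\big].
\]
Summing over $x,y$ and dividing by $N^2$, the expected squared Frobenius norm of the second matrix is at most $\cN/M$. The triangle inequality completes the proof.
\end{proof}

\subsection{The sharp threshold in the 1D Ising model}
\begin{corollary}\label{cor:cycle}
Consider the stationary Wolff dynamics on the cycle of length $N\to\infty$, with a common coupling $J=J_N\in[0,\infty)$ and $M=M_N$ samples. Then $\lambda_1(\KK)\to0$ in probability if and only if
\[
\chi/N\to0\qquad\text{and}\qquad M\chi/N\to\infty.
\]
For fixed $J$, the condition is $M/N\to\infty$. The latter condition is also necessary and sufficient for any sequence of ferromagnets with $N\to\infty$ and bounded $\chi$.
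\end{corollary}
\begin{proof}
Since $0\le\lambda_1(\KK)\le1$, convergence in probability is equivalent to convergence in mean. Necessity follows from the lower bounds in Theorem~\ref{thm:general}.

For sufficiency, put $\theta=\tanh J$. Two spins separated by an arc of $i$ edges have correlation $(\theta^i+\theta^{N-i})/(1+\theta^N)$. Hence $\chi\le(1+\theta)/(1-\theta)$ and $\mu(\sigma_e)\ge\theta$. An edge is therefore open with probability at least $(1-e^{-2J})(1+\theta)/2=\theta$. The number of clusters is at most one plus the number of closed edges, so
\[
\cN\le1+N(1-\theta)\le3N/\chi.
\]
Now apply the upper bound in Theorem~\ref{thm:general}. For the last two assertions, use $1\le\chi=O(1)$ and $\cN\le N$.
\end{proof}

\begin{remark}
The scale $M\asymp N^2$ of \cite{CG} cannot be avoided if one wants the correct order of $\lambda_1(\KK)$, and not only its vanishing. By Theorem~\ref{thm:general}, a bound $\EE\lambda_1(\KK)\le b\chi/N$ forces $M\ge\frac N{6\chi}\big(\frac N{b\chi}-1\big)$.
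\end{remark}

\subsection{False condensation in the critical 2D Ising model}
\begin{corollary}\label{cor:false}
Consider the stationary Wolff dynamics of the critical Ising model on $(\mathbb Z/L\mathbb Z)^2$, with $L\to\infty$. Then $\lambda_1(\hat\KK)\asymp L^{-1/4}$, and $\EE\lambda_1(\KK)\to0$ if $M/L^2\to\infty$. However, if $0\le a<1/9$ and $M\le L^{1/4}(\log L)^a$, then
\[
\EE\lambda_1(\KK)\ge1-\frac{4C_a}{\log\log L}.
\]
In particular, there is a choice of $M$ for which $\chi/N\to0$ and $M\chi/N\to\infty$, but $\lambda_1(\KK)\to1$ in probability.
\end{corollary}
\begin{proof}
The first two assertions follow from $\chi\asymp L^{7/4}$ and Theorem~\ref{thm:general}. Let $\beta$ be the fraction of sites that are flipped at least once in $Y_1,\dots,Y_M$. In \eqref{eq:overlap} we have $q_k\ge1-2\beta$, so $q_k^2\ge2q_k-1\ge1-4\beta$. Theorem~\ref{thm:frozen} gives $\EE\beta\le C_a/\log\log L$. For the last assertion, take $M=\lfloor L^{1/4}(\log L)^{1/10}\rfloor$.
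\end{proof}

\subsection{Theoretical results and consequences for simulations}
For a stationary run on a zero-field ferromagnet with $\chi/N\to0$, a diverging number of sweeps is always necessary to remove a false condensation. On the cycle, and whenever $\chi$ is bounded, it is also sufficient. This settles how far the condition $N=o(\sqrt M)$ of \cite{CG} can be weakened for the vanishing of $\lambda_1(\KK)$. Corollary~\ref{cor:false} shows that the same criterion fails on the critical square-lattice torus. In particular, $\cN$ cannot be replaced by a constant multiple of $N/\chi$ in Theorem~\ref{thm:general}, even for vertex-transitive graphs.

We do not determine the exact threshold on the critical torus. Our results place it between $L^{1/4}(\log L)^{1/9-o(1)}$ and $L^2$ steps, and we do not know whether the exponent $1/9$ is optimal. The freezing theorem is also asymptotic, with a slow rate, and makes no numerical prediction for the lattice sizes used in \cite{Hu,Sun}.

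\end{document}
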